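# Collusion without Market Power: A Learning-Rate Threshold for Position-Limited AI Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a large number of traders need not protect an asset market from algorithmic collusion. We study memoryless Boltzmann Q-learners with constant learning rates in a noisy rational-expectations market with bounded shocks and fixed human demand. Each trader chooses from a finite menu of fractions, between zero and one, of a downward-sloping rational-expectations demand schedule. In a large market, submitting the full schedule is then strictly dominant. Let the learning rate $\alpha$ and the discount rate $1-\rho$ vanish as powers of the temperature $\vartheta$, with $\alpha\ll\vartheta$ and $1-\rho\le\vartheta$. Under mild nondegeneracy conditions, we prove a sharp threshold. If $\alpha\ll(1-\rho)\vartheta^2$, nearly all long-run trading is competitive. If $\alpha\gg(1-\rho)\vartheta^2$, nearly all long-run trading uses the cartel fraction, the one that maximizes profit when everyone submits it. Both conclusions hold almost surely from every admissible initial condition, with error bounds that do not depend on the number of traders. Menus that allow trading beyond the rational-expectations schedule are not covered.

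**Keywords:** Algorithmic Collusion, Algorithmic Herding, Q-Learning, Noisy Rational Expectations, Stochastic Stability.

**JEL Classification:** C73, D83, G14, L13.

## 1 Introduction

Reinforcement-learning traders earn supra-competitive profits in simulated markets with few participants (Dou, Goldstein, and Ji, 2025; Colliard, Foucault, and Lovo, 2026). The natural remedy is competition. Dou, Goldstein, Li, and Yang (2026), hereafter DGLY, make the theoretical case for it. They place many small Q-learners in a noisy rational-expectations market and give conditions under which these learners herd on rational-expectations demand. Their learning rates decrease to zero over time, although they observe that algorithms in practical use keep them constant. The discount factor has no effect on their limiting policy. This paper asks what a large population of Q-learners does when it never stops learning.

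We use the market and the update rule of DGLY, with constant learning rates and a position limit. Each trader chooses what fraction of the rational-expectations demand schedule to submit, up to the full schedule. Traders do not communicate, do not condition on past play, and learn only from their own profits. The full schedule is strictly dominant, and an individual trader's price impact vanishes as the population grows.

Our main result is that long-run behavior is governed by the ratio

$$\frac{\alpha}{(1-\rho)\,\vartheta^{2}},$$

where $\alpha$ is the learning rate, $\rho$ the discount factor, and $\vartheta$ the exploration temperature. We let $\alpha$ and $1-\rho$ be powers of a small $\vartheta$, with $\alpha\ll\vartheta$ and $1-\rho\le\vartheta$. When the ratio tends to zero, the long-run frequency of rational-expectations demand tends to one. When it tends to infinity, the long-run frequency of the cartel schedule tends to one. The result requires bounded shocks, downward-sloping demand, and two nondegeneracy conditions. One set of learning parameters works for every population size above a fixed minimum.

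The threshold balances two forces. The first is that all traders face the same asset payoff and the same noise trading. An unusual run of these shocks moves all Q-tables together, and its probability does not fall with the number of traders. A run of roughly $\vartheta/\alpha$ periods can move nearly everyone onto the cartel schedule. The second force is that profitable restraint suppresses exploration. Once the population restrains its trading, the value of the schedule in use rises by the capitalized cartel gain, while the unused values stay behind. Traders then go an exponentially long time, with exponent proportional to $1/((1-\rho)\vartheta)$, without sampling the profitable deviation. The cartel prevails when the second exponent is the larger.

The hard part is to show that the market cannot settle elsewhere, for example in a partial cartel or in a cycle of price wars. We do not enumerate these configurations. We reweight the stationary distribution toward traders with low expectations, and we show that from a typical reweighted state the market can either lower some expectations further or return to competition. Only the second alternative is compatible with stationarity.

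The result changes the economic meaning of herding. Above the threshold, herding raises AI profits instead of compressing them. It also imposes a new limit on relative performance: the average AI trader is outperformed by a price taker with the same trading cost and a somewhat noisier signal.

**Contributions and related literature.** First, this paper contributes to the theory of AI trading. Besides DGLY, Banerjee and Szydlowski (2025) study one Q-learner trading against rational investors, and Tran and Yu (2026) document by simulation that a constant step size makes a Q-learner under-trade. Our result identifies the long-run outcome of a large interacting population. It does not contradict DGLY, whose theorems concern decreasing step sizes.

Second, we add to the long-run analysis of memoryless Q-learning. The closest work is Waltman and Kaymak (2007) and Dolgopolov (2024), who show that cooperation can be stochastically stable under Boltzmann exploration in the two-player prisoner's dilemma. Waltman and Kaymak (2008) find collusion in Cournot markets. Xu and Zhao (2026) prove that ε-greedy exploration selects the Nash equilibrium in two-player Bertrand-style games, and they set aside Boltzmann exploration with more than two actions. Banchio and Mantegazza (2022) and Goll, Heitzig, and Barfuss (2025) use deterministic approximations to show how stale values support cooperation. Meylahn and Schäfer (2026) measure cooperation by time shares, as we do. Relative to this work, we allow any finite number of trading intensities, locate the boundary between competition and full collusion at small learning rates, and obtain bounds that are uniform in the population size. Uniformity matters because collusion among rational players unravels in large, noisy, anonymous markets (Green, 1980; Sabourian, 1990).

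Third, our method builds on several earlier ideas. A trader's largest Q-value acts as an aspiration level, as in Karandikar et al. (1998); Marden, Young, and Pao (2014) design related rules that reach efficient outcomes. Comparing the cost of entering a state with the time spent there follows Foster and Young (1990) and Ellison (2000). Our reweighting uses the cancellation between a logit probability and the exponential of minus a value, which also underlies the single-agent formulas of Denrell (2007).

## 2 The Baseline Model

### 2.1 Model Setup

**Assets and noise traders.** At each date $t=0,1,\ldots$, an asset in supply $S$ pays $v_t\sim\mathcal N(\bar v,\sigma_v^2)$, and noise traders demand $z_t\sim\mathcal N(0,\sigma_z^2)$, with $\sigma_v,\sigma_z>0$. We call $\omega_t=(v_t,z_t)$ the common shock.

**Human investors.** Aggregate human demand is $\bar\beta^M_\eta v_t-\bar\beta^M_p p_t+\bar\mu^M$. The coefficients are fixed. They may come from any level of the reasoning hierarchy in DGLY.

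**AI investors.** There are $N$ AI traders, each with weight $\phi/N$. Trader $j$ observes $\eta_{j,t}=v_t+e_{j,t}$, where $e_{j,t}\sim\mathcal N(0,\sigma_A^2)$. A position $x$ earns $\pi=(v_t-p_t)x-\gamma x^2/2$, with $\gamma>0$. We also allow price-only traders, who have no signal. All shocks are independent. As in DGLY, each is conditioned to lie within a fixed distance of its mean. We call these distances the shock bounds.

Let

$$x^*(\eta,p)=\beta_\eta\eta-\beta_pp+\mu$$

be the rational-expectations schedule of the untruncated market with a continuum of AI traders, with $\beta_\eta=0$ for price-only traders. We use two facts about it (DGLY, Theorem 21, Corollary 2, and equations (A36) and (A76)). It is a price taker's best response when all AI traders submit it, and $\gamma\beta_p\le1$.

**Assumption 1** (Market)**.** *$\phi>0$, $\bar\beta^M_\eta\ge0$, $\bar\beta^M_p>0$, $\beta_p\ge0$, and $\beta_p\ne\beta_\eta$.*

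The menu is a list $0\le y_1<\dots<y_M=1$, and arm $a$ is the schedule $y_ax^*$. We write $d=M$ for the full schedule. The price clears the market given the arms $A_t=(A^1_t,\dots,A^N_t)$. Aggregate price sensitivity is at least $\bar\beta^M_p$, so profits are bounded by a constant $\Omega$ that does not depend on $N$.

**Learning.** Traders choose arms independently with probabilities $\sigma^j_a\propto\exp(Q^j_a/\vartheta)$. Only the chosen arm is updated:

$$Q^j_a\ \longmapsto\ (1-\alpha_j)Q^j_a+\alpha_j\big(\pi^j+\rho\max_bQ^j_b\big).\tag{1}$$

Temperature and discount factor are common. Learning rates are constant over time and may differ, with $\alpha\le\alpha_j\le\Gamma\alpha$ for a fixed $\Gamma$. Initial values are arbitrary in the invariant box $|Q^j_a|\le\Omega/(1-\rho)$.

### 2.2 Payoffs

Let $p_0=(\bar\beta^M_\eta v+z+\bar\mu^M-S)/\bar\beta^M_p$ be the price without AI trading. Define

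$$X=\beta_\eta v-\beta_pp_0+\mu,\qquad Y=v-p_0,\qquad k=\phi/\bar\beta^M_p,\qquad \theta(m)=\frac1{1+k\beta_pm}.$$

In the untruncated continuum market, a trader who submits fraction $y$ when the average fraction is $m$ earns

$$R(y,m)=y\,\theta\,(\Sigma_{XY}-km\theta\,\Sigma_{XX})-\frac\gamma2y^2(\theta^2\Sigma_{XX}+\Sigma_e).\tag{2}$$

Here $\theta=\theta(m)$, $\Sigma_{XY}=\mathbb E[XY]$, $\Sigma_{XX}=\mathbb E[X^2]$, and $\Sigma_e=\beta_\eta^2\operatorname{Var}(e_j)$, which is zero for price-only traders.

**Assumption 2** (Menu)**.** *The function $R(y,y)$ has a unique maximizer $y_c$ on the menu, and $y_c<1$.*

We call $c$ the cartel arm. Appendix A.1 shows that $R(y,y)$ is strictly decreasing near $y=1$, so $y_c<1$ on every sufficiently fine menu.

In the finite market, let $U(a,A^{-j},\omega)$ be trader $j$'s expected profit given the arms and the common shock. Let $u(a,A^{-j})$ be its mean over $\omega$. Write $\Pi^*$ and $\Pi^c$ for the values of $u$ when everyone chooses $d$ and when everyone chooses $c$.

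A *steering law* $\nu$ draws the common shock from a distribution that may depend on the current arms, and it leaves signal errors unchanged. Write $u^\nu$ for the resulting expected profits. Steering laws are only a device for bounding probabilities under the true law.

**Lemma 1** (Payoff structure)**.** *Maintain Assumptions 1 and 2, and fix sufficiently wide shock bounds. There are positive constants $\kappa$, $L$, $C$, and $N_0\ge4L/\kappa$ such that the following hold for every $N\ge N_0$.*

- **(P1)** *$u(a+1,A^{-j})\ge u(a,A^{-j})+\kappa$.*
- **(P2)** *Raising another trader's arm weakly lowers $u(a,\cdot)$. If $a\in\{c,d\}$, it lowers $u(a,\cdot)$ by at least $\kappa/N$.*
- **(P3)** *Changing another trader's arm changes $U(a,\cdot,\omega)$ by at most $L/N$, for every $\omega$.*
- **(P4)** *If everyone chooses the same arm $a\ne c$, each earns at most $\Pi^c-\kappa$.*
- **(P5)** *There are two steering laws with density at most $C$ relative to the true law. Under the calm law, $u^\nu$ satisfies (P1) and $u^\nu\le\Pi^*-\kappa$. Under the cartel-favoring law, $u^\nu(c,\cdot)\ge\Pi^*+\kappa$, and $u^\nu(a,\cdot)\le\Pi^*-\kappa$ for $a\ne c$.*

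Property (P1) makes competition strictly dominant, and (P2) gives $u(d,\cdot)\ge\Pi^*$. Property (P5) says that unusual common shocks can make every schedule disappointing, or can make restraint look best. The learning results use nothing about the market beyond this lemma and bounded profits.

## 3 Algorithmic Collusion

We maintain the assumptions of Lemma 1 and set

$$\alpha=\vartheta^{\chi_1},\qquad1-\rho=\vartheta^{\chi_2},\qquad\chi_1>1,\quad\chi_2\ge1.\tag{3}$$

Define

$$r=\frac\alpha\vartheta,\qquad\Lambda=\frac1{(1-\rho)\vartheta},\qquad\text{so that}\qquad r\Lambda=\frac{\alpha}{(1-\rho)\vartheta^2}.$$

**Definition 1** (Learning regimes)**.** *Learning is subcritical if $\chi_1>\chi_2+2$, so that $r\Lambda\to0$ as $\vartheta\to0$. It is supercritical if $\chi_1<\chi_2+2$, so that $r\Lambda\to\infty$.*

In either regime, define the small parameter $h$ by $h^{100}=\max\{\vartheta,\ r,\ \min(r\Lambda,1/(r\Lambda))\}$. It is a positive power of $\vartheta$. A quantity is *polynomial* if it is at most $\vartheta^{-C}$. Constants never depend on $N$, $\vartheta$, or the initial state.

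For each trader, write

$$q_a=\frac{Q_a}\vartheta,\qquad\bar q=\max_aq_a,\qquad g_a=\bar q-q_a,\qquad Z=\sum_ae^{q_a},\qquad\ell=\frac{\bar q}\Lambda.$$

We call $g_a$ the *gap* of arm $a$. We call $\ell=(1-\rho)\max_aQ_a$ the trader's *level*. It is the per-period profit that the trader has come to expect. Angle brackets $\langle\cdot\rangle$ denote averages over traders.

The state $\mathbf q$, which collects all tables, is a Markov chain on a compact set. Let $\mathbb P_*$ be any invariant distribution, with expectation $\mathbb E_*$, and define

$$\Theta=\mathbb E_*\langle1/Z\rangle.$$

Since $1/Z$ is within a factor $M$ of $e^{-\Lambda\ell}$, a small $\Theta$ means that low levels are rare.

**Definition 2** (Competitive and cartel states)**.** *The set $\mathcal L$ consists of the states in which*

$$\langle\,|\ell-\Pi^*|+1-\sigma_d\,\rangle\le h^{10}r\tag{4}$$

*and at most $h^2N$ traders have $q_c<\Lambda(\Pi^*-3h\sqrt r)$. The set $\mathcal K$ consists of the states in which at least $(1-h)N$ traders have both $|\ell-\Pi^*|\le h$ and $g_a\ge1/h$ for every $a\ne c$.*

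In $\mathcal L$, the market is competitive and the value of the cartel arm is not far out of date. In $\mathcal K$, nearly all traders prefer the cartel arm but still expect competitive profits.

### 3.1 Theoretical Results

Proposition 2 treats subcritical learning. Propositions 3–5 follow the market through one supercritical cycle: the return to competition, the formation of a cartel, and its persistence. Each holds for all sufficiently small $\vartheta$, all $N\ge N_0$, and every invariant distribution. Proofs are in Appendix A.

**Proposition 2** (Competition)**.** *Under subcritical learning, $\mathbb E_*\sigma^j_d\ge1-Ch$ for every trader $j$.*

A trader discovers the dominant arm within about $e^{C\Lambda}$ periods. Noise reverses that discovery only after about $e^{1/(Cr)}$ periods. When $r\Lambda$ is small, discovery is much faster than reversal.

**Proposition 3** (Return to competition)**.** *Under supercritical learning,*

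$$\mathbb P_*(\mathcal L)\ge\tfrac12\,\Theta\,\exp\{\Lambda(\Pi^*-h^{10})\}.$$

Up to a small error in the exponent, competitive states account for all of $\Theta$. The bound applies whatever partial cartels or cycles the market may visit between those states.

**Proposition 4** (Cartel formation)**.** *Under supercritical learning, for every initial state in $\mathcal L$ there is a polynomial date $t$ with $\mathbb P(\mathbf q_t\in\mathcal K)\ge e^{-h\Lambda}$.*

A long but mild shortfall in profits brings the traders' top values down to their unused values. A short run of shocks then favors the cartel arm. Only common shocks need to be unusual, which is why the probability does not deteriorate with $N$.

**Proposition 5** (Cartel persistence)**.** *Under supercritical learning, start from any state in $\mathcal K$. With probability at least $1/2$, at least $(1-2h)N$ traders choose $c$ at every date before $\exp\{\Lambda(\Pi^c-\Pi^*-Ch)\}$. Moreover,*

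$$\mathbb P_*(\mathcal K)\le\exp\{-\Lambda(\Pi^c-\Pi^*-Ch)\}.$$

States in $\mathcal K$ are rare because each visit starts a very long episode of high levels. Together, the three propositions force $\Theta$ to be roughly $e^{-\Lambda\Pi^c}$ or smaller. Levels below the cartel profit therefore have almost no stationary mass.

Let

$$F_T(a)=\frac1{NT}\sum_{t<T}\sum_{j=1}^N\mathbf 1\{A^j_t=a\}$$

be the share of all orders before date $T$ that use arm $a$.

**Theorem 6** (Learning-rate threshold for collusion)**.** *Maintain Assumptions 1 and 2, fix sufficiently wide shock bounds, and let (3) hold with $\chi_1\ne\chi_2+2$. There are constants $C$ and $\vartheta_0>0$ such that the following holds almost surely for every $\vartheta\le\vartheta_0$, every $N\ge N_0$, all learning rates in $[\alpha,\Gamma\alpha]$, and every initial state in the invariant box.*

***Competition.*** *If $\chi_1>\chi_2+2$, then $\liminf_{T\to\infty}F_T(d)\ge1-Ch$.*

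***Cartel.*** *If $\chi_1<\chi_2+2$, then $\liminf_{T\to\infty}F_T(c)\ge1-C\sqrt h$.*

*Long-run average profit per trader is within $C\sqrt h$ of $\Pi^*$ in the first case and of $\Pi^c$ in the second.*

The constants do not depend on $N$. Once the learning parameters are supercritical and $\vartheta\le\vartheta_0$, dividing the AI sector among more traders does not restore competition.

## 4 Collusion and the Limits of AI Performance

### 4.1 Profits and Prices

For price-only traders the cartel has a closed form. In the untruncated continuum market, any common linear schedule produces a position $x$ that is affine in $p_0$ and earns $\mathbb E[x(Y-kx)-\gamma x^2/2]$. Rational expectations gives $x=\mathbb E[Y\mid p_0]/(k+\gamma)$, and the joint optimum is $x=\mathbb E[Y\mid p_0]/(2k+\gamma)$. A fraction of $x^*$ implements this optimum. On a fine menu, the ratio of cartel profit to competitive profit is therefore close to

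$$\frac{(k+\gamma)^2}{\gamma(2k+\gamma)}.$$

It equals $1.26$ for the market parameters simulated by DGLY, and it diverges as $\gamma\to0$.

With or without signals, the cartel reduces aggregate price sensitivity by $\phi(1-y_c)\beta_p$ and the aggregate loading on the fundamental by $\phi(1-y_c)\beta_\eta$. Holding human demand fixed, the market becomes weakly shallower and prices weakly less informative.

### 4.2 Relative Performance

With equal trading costs, DGLY show that AI outperforms a fully sophisticated human exactly when its signal is more precise. That comparison assumes that AI best responds to prices. Above the threshold it does not.

**Corollary 7** (A better signal is not enough)**.** *Suppose AI traders have private signals and learning is supercritical. Consider a price taker of measure zero who has cost $\gamma$ and submits $x^*$ using an independent, centered signal error with variance*

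$$\sigma_O^2\le[1+(1-y_c)^2]\,\sigma_A^2.$$

*For sufficiently wide shock bounds, large $N$, and small $\vartheta$, this investor's long-run average expected profit strictly exceeds that of the average AI trader.*

AI restraint is a public good. It raises AI profits, but it raises the profits of unrestrained investors by more.

### 4.3 Scope

Three limits should be kept in view. First, the position limit is used in an essential way, because it prevents over-trading from pushing the payoff of arm $d$ below $\Pi^*$. We have not proved the theorem for menus with fractions above one, or for the full coefficient grids of DGLY. Second, the theorem concerns time averages, and the episodes behind them are exponentially long. It does not predict behavior over a given finite training horizon. Third, it says nothing about the critical line $\chi_1=\chi_2+2$ or about scalings outside (3).

## Appendix

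## A Proofs of Competition and Collusion

### A.1 Payoff structure

*Proof of Lemma 1.* Let $m$, $m_2$, and $\bar e$ be the averages over traders of $y_{A^i}$, $y_{A^i}^2$, and $y_{A^i}e_i$. Market clearing gives

$$v-p=Y-k\theta\,(mX+\beta_\eta\bar e),\qquad x^*(\eta_j,p)=\theta X+\beta_\eta(e_j-k\beta_p\theta\bar e).$$

Let $y=y_{A^j}$. Given the arms, $\mathbb E[\bar ee_j]=y\operatorname{Var}(e_j)/N$ and $\mathbb E[\bar e^2]=m_2\operatorname{Var}(e_j)/N$. Hence

$$U=y\theta X(Y-km\theta X)-\frac\gamma2y^2(\theta^2X^2+\Sigma_e)+\frac yN\,\varrho(y,m,m_2),\tag{A1}$$

where $\varrho$ is smooth on $[0,1]^3$. This gives (2) and (P3). The map $(v,z)\mapsto(X,Y)$ is an affine bijection because $\beta_p\ne\beta_\eta$. In particular, $\Sigma_{XX}>0$.

*Dominance.* We have $\partial_yR(1,m)=\theta^2\Phi(m)$, where

$$\Phi(m)=\Sigma_{XY}/\theta-(km+\gamma)\Sigma_{XX}-\gamma\Sigma_e/\theta^2.$$

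Since $1/\theta$ is affine in $m$, the function $\Phi$ is concave. Optimality of $x^*$ gives $\Phi(1)=0$, so

$$\Sigma_{XY}=\theta(1)(k+\gamma)\Sigma_{XX}+\gamma\Sigma_e/\theta(1)\ge\gamma\Sigma_{XX}+\gamma\Sigma_e.$$

The inequality uses $0\le\gamma\beta_p\le1$. Thus $\Phi(0)\ge0$, and $\Phi\ge0$ on $[0,1]$. Therefore

$$\partial_yR(y,m)\ge\gamma(1-y)(\theta^2\Sigma_{XX}+\Sigma_e).\tag{A2}$$

*Externality.* The inequality $\Phi\ge0$ implies $\Sigma_{XY}\ge\theta(km+\gamma)\Sigma_{XX}$. For $y\in[0,1]$,

$$\partial_mR=-yk\theta^2\big[\beta_p\Sigma_{XY}+\Sigma_{XX}-\beta_p\theta(2km+\gamma y)\Sigma_{XX}\big]\le-yk\theta^3\Sigma_{XX}.$$

In particular, $R(y,y)$ has negative derivative at $y=1$. Also

$$R(1,1)=\tfrac\gamma2\big(\theta(1)^2\Sigma_{XX}+\Sigma_e\big)>\tfrac\gamma2\Sigma_e,$$

so $y_c>0$.

Truncation changes $R$ only through its three moments, which converge as the shock bounds widen. Thus the strict inequalities $R(y_{a+1},m)>R(y_a,m)$ and $\partial_mR/y<0$, and those in Assumption 2, persist uniformly for wide bounds. A trader's own effect on $m$ is $O(1/N)$. Another trader's effect on the last term of (A1) is $O(y/N^2)$. This proves (P1), (P2), and (P4) for large $N$.

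*Steering.* Fix $G$ and $H>\Sigma_e$. For each $m$, choose the common shock with

$$X=\sqrt{H-\Sigma_e}/\theta,\qquad Y=G/(\theta X)+km\theta X.$$

Then $U=yG-\gamma Hy^2/2+O(1/N)$.

For the calm law, take $G=\gamma H$ with $\Sigma_e<H<2R(1,1)/\gamma$. The resulting parabola is strictly increasing on $[0,1]$ and stays below $R(1,1)$.

For the cartel-favoring law, take $G=\gamma Hy_c$ with $H$ slightly above $2R(1,1)/(\gamma y_c^2)$. The parabola exceeds $R(1,1)$ at $y_c$ and is below it at every other menu point.

In each case, condition the common shock on a ball of small fixed radius around the chosen point. As $m$ varies, these balls stay in a compact set, which wide shock bounds contain. Their probabilities are therefore bounded below. This proves (P5). □

### A.2 Conventions and a drift inequality

The constant $C$ may change from line to line, and $\vartheta$ is small. A quantity is *negligible* if it is at most $\exp(-\vartheta^{-1/C})$. A polynomial multiple of a negligible quantity is negligible. Put $W=1/h$ and $\tau=\Lambda/r$.

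In calculations for a single trader, $r$ and $\tau$ stand for that trader's own values $\alpha_j/\vartheta$ and $\Lambda\vartheta/\alpha_j$. These are within a factor $\Gamma$ of the common values, which we use to define horizons and tolerances. The update (1) becomes

$$q_a\longmapsto q_a+r(\pi-\ell+\vartheta g_a),\qquad\text{where}\quad-\ell+\vartheta g_a=-q_a/\Lambda+\rho\vartheta g_a.\tag{A3}$$

Always $|\ell|\le\Omega$ and $|q_a|\le\Omega\Lambda$. Under supercritical learning,

$$r\le h^{100},\qquad1/\Lambda\le h^{100}r,\qquad\tau^{-1/2}\le Ch^{50}r,\qquad1-\rho\le h^{50}\sqrt r.\tag{A4}$$

The last bound uses $(1-\rho)^2\le1/\Lambda$.

Write $\mathbb E_t$ for expectation given the history before date $t$. Write $R_a$ for a trader's expected profit at date $t$, given that history and given that it chooses $a$. We will change the law of the common shock but never the choice rule. A law is *ordered* if $R_{a+1}\ge R_a+\kappa/2$ for every trader at every date. The true law and the calm law are ordered.

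**Lemma 8** (Drift inequality)**.** *Let $\zeta_t$ be revealed at date $t$, let $w_t\in[0,1]$ be known before date $t$, and let $\epsilon\in(0,1]$. Suppose*

$$|\zeta_t|\le Cr,\qquad\mathbb E_t\zeta_t\ge\epsilon rw_t,\qquad\mathbb E_t\zeta_t^2\le Cr^2w_t.$$

*Fix $y>0$ and a window of $n$ dates. With probability at least $1-n\exp(-\epsilon y/(C'r))$, where $C'$ depends only on $C$, every subinterval of the window satisfies*

$$\sum\zeta_t\ge\frac{\epsilon r}2\sum w_t-y.$$

*Proof.* Let $\lambda=\epsilon/(C'r)$ with $C'$ large. A second-order expansion gives $\mathbb E_te^{-\lambda\zeta_t}\le e^{-\lambda\epsilon rw_t/2}$. Apply the maximal inequality to the resulting nonnegative supermartingale, and take a union over starting dates. □

When the hypotheses hold only on a predictable set of dates, we apply the lemma after multiplying $\zeta_t$ and $w_t$ by the indicator of that set.

### A.3 Leaders

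Fix $\epsilon_0\in(0,1/4)$ with $(e^{4\epsilon_0}-1)(2\Omega+1)\le\kappa/8$. A trader's *leader* $b_t$ is the highest arm whose gap has been at most $\epsilon_0$ at some date up to $t$. The leader never decreases. Let $s_t=1-\sigma_{b_t}$ be the probability of choosing another arm.

**Lemma 9** (Leaders)**.** *Under an ordered law, the following hold for each trader and every initial state.*

*(a) With probability at least $1-Cn\,e^{-1/(Cr)}$, the leader's gap is at most $2\epsilon_0$ at all dates up to $n$.*

*(b) Let $I$ be a window of polynomial length. Outside an event of negligible probability, the following holds whenever the leader's gap is at most $2\epsilon_0$ throughout $I$. No arm with gap above $W$ is chosen in $I$. If $[t_0,t_1]\subset I$, the leader is $b$ on $[t_0,t_1)$, and $a\ne b$, then*

$$\frac rC\sum_{t_0\le t<t_1}\sigma_a(t)\le\operatorname{sgn}(b-a)\,\big[q_a(t_0)-q_a(t_1)\big]+C.\tag{A5}$$

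*In particular, $\sum_{t\in I}s_t\le C\tau$.*

*Proof.* (a) Fix $a<b$ and let $\xi=q_b-q_a$. On dates with $g_a,g_b\le2\epsilon_0$, equation (A3) gives

$$\mathbb E_t\Delta\xi=r\sigma_a\big[e^\xi(R_b-\ell+\vartheta g_b)-(R_a-\ell+\vartheta g_a)\big]\ge r\sigma_a\kappa/4.$$

On these dates also $|\Delta\xi|\le Cr$ and $\mathbb E_t(\Delta\xi)^2\le Cr^2\sigma_a$. By Lemma 8, except with the stated probability, $\xi$ never falls by $\epsilon_0/2$ along a run of such dates, for any pair of arms.

Suppose the leader $b$ first has gap above $2\epsilon_0$ at date $t$, and let $a$ be a top arm then. By the definition of the leader, $a<b$. When $b$ became leader, $\xi\ge-\epsilon_0$. At date $t$, $\xi<-2\epsilon_0$. Let $t'<t$ be the last date with $\xi\ge-\epsilon_0$. Since $g_a\le2\epsilon_0+\xi$ at $t'$, equation (A3) gives

$$\xi_{t'+1}\ge\min\{\xi_{t'},(1-\alpha_j)\xi_{t'}\}-Cr\ge-\epsilon_0-Cr.$$

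Strictly between $t'$ and $t$ we have $g_a<g_b\le2\epsilon_0$. This is a fall of the excluded kind.

(b) An arm with gap above $W$ has probability at most $e^{-W}$, which gives the first claim. For the second, define

$$D=e^{-q_a}-e^{-4\epsilon_0}e^{-q_b}.$$

On $[t_0,t_1]$ we have $q_a\le q_b+3\epsilon_0$. Hence $D>0$ and $\log D=-q_a+O(1)$.

Consider a date with $g_a\le W$ and $g_b\le2\epsilon_0$. The increment of $\log D$ is $O(r)$, and its second moment is at most $Cr^2\sigma_a$. Because $\sigma_ae^{-q_a}=\sigma_be^{-q_b}=1/Z$,

$$\mathbb E_t\Delta\log D=\frac r{ZD}\Big[-(R_a-\ell+\vartheta g_a)+e^{-4\epsilon_0}(R_b-\ell+\vartheta g_b)+O(r)\Big].$$

The bracket has the sign of $b-a$ and magnitude at least $\kappa/4$. The factor $1/(ZD)$ is within a constant multiple of $\sigma_a$. Apply Lemma 8 to $\operatorname{sgn}(b-a)\log D$, with $w_t=\sigma_a$ and $y=1$.

On a date with $g_a>W$, arm $a$ is not chosen, and both $\sigma_a$ and $|\Delta\log D|$ are at most $Ce^{-W}$. Such dates contribute a negligible amount. This proves (A5). The final claim follows because there are at most $M$ leaders and $|q_a|\le\Omega\Lambda$. □

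### A.4 Levels track the leaders' payoffs

Let $\mathbf b_t$ be the profile of leaders. Suppose the common shock has a fixed distribution on the truncated support, and let $\tilde u$ denote the resulting expected profits. For each trader define

$$\delta_t=q_{b_t}(t)/\Lambda-\tilde u(b_t,\mathbf b_t^{-j}).$$

**Lemma 10** (Tracking)**.** *If that distribution is in force on $[t_0,t_1)$, then*

$$\sum_{t_0\le t<t_1}\mathbb E\langle|\delta_t|\rangle\le C\tau\,\mathbb E\big\langle|\delta_{t_0}|+\mathbf 1\{b_{t_0}<d\}\big\rangle+C\sum_{t_0\le t<t_1}\mathbb E\langle s_t\rangle+C(t_1-t_0)\tau^{-1/2}.\tag{A6}$$

*Suppose further that learning is supercritical, that the law is ordered before a polynomial date $n_1$, and that it is the true law afterward. Then, for every initial distribution, some polynomial date $t\ge n_1$ satisfies*

$$\mathbb E\big\langle\,|\ell_t-u(b_t,\mathbf b_t^{-j})|+s_t\,\big\rangle\le h^{25}r.\tag{A7}$$

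*Proof.* Let $b$ be the current leader. By (P3), $R_b=\tilde u(b,\mathbf b^{-j})+O(\langle s_t\rangle)$. Also $\sigma_bg_b\le\mathbf 1\{g_b>0\}\le2s_t$ and $\sigma_bg_b^2\le1$. Equation (A3) therefore gives

$$\delta_{t+1}=(1-1/\tau)\,\delta_t+\tau^{-1}\big[O(s_t+\langle s_t\rangle)+\zeta_t\big]+J_t.$$

Here $\zeta_t$ is a martingale difference with $\mathbb E_t\zeta_t^2\le C$, and $J_t$ is the effect of changes in leaders. Since leaders only rise, (P3) gives

$$\sum_t|J_t|\le C\,\mathbf 1\{b_{t_0}<d\}+C\langle\mathbf 1\{b_{t_0}<d\}\rangle.$$

Solve the linear recursion. At each date its martingale part has standard deviation at most $C\tau^{-1/2}$. Summing over dates and averaging over traders gives (A6).

For (A7), take $t_0=n_1$ and $t_1-t_0=\lceil\tau/(h^{30}r)\rceil$. Lemma 9 gives $\sum\mathbb E\langle s_t\rangle\le C\tau$ and $\mathbb E|\ell-q_b/\Lambda|\le C/\Lambda$. By (A4), the time average of the left side of (A7) is at most $Ch^{30}r$. □

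### A.5 Subcritical learning

*Proof of Proposition 2.* Start from $\mathbb P_*$ and fix a trader. Let $\mathcal T$ be the first date at which its leader is $d$ or its leader's gap exceeds $2\epsilon_0$. Before $\mathcal T$, with leader $b<d$,

$$\mathbb E_t\Delta e^{-q_d}\le\frac{-r(R_d-\ell)+Cr^2}Z,\qquad\mathbb E_t\Delta e^{-q_b}\ge\frac{-r(R_b-\ell+\vartheta g_b)}Z.\tag{A8}$$

The first inequality uses $g_d\ge0$, and it holds at every state. The second uses $e^{-x}\ge1-x$.

By (P1), the difference $e^{-q_d}-e^{-q_b}$ has drift at most $-r\kappa/(2Z)\le-re^{-\Omega\Lambda}/C$. Its absolute value is at most $e^{\Omega\Lambda}$. Optional stopping for each possible leader gives $\mathbb E\mathcal T\le Ce^{2\Omega\Lambda}/r$.

Let $n=\lceil e^{3\Omega\Lambda}\rceil$ and $I=[n,n+\lceil\tau/h\rceil]$. The probability that $\mathcal T>n$ is negligible. Because $r\Lambda\le h^{100}$, so is the probability that the bound in Lemma 9(a) fails before the end of $I$. Outside these events the leader is $d$ throughout $I$. Lemma 9(b) then gives $\sum_{t\in I}\mathbb E(1-\sigma_d)\le C\tau$. Stationarity yields $\mathbb E_*(1-\sigma_d)\le Ch$. □

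### A.6 Return to competition

Learning is supercritical from here on. Put $\epsilon_1=h^{10}r$ and $\Delta_0=h\sqrt r$. Let $\mathcal L_0\supset\mathcal L$ be the set of states satisfying (4).

*Proof of Proposition 3.*

*Step 1: states in which the best arm does not beat expectations.* Fix trader $j$. Stationarity of $e^{-q_d}$ and the first inequality in (A8) give

$$\mathbb E_*[(R_d-\ell)/Z]\le Cr\,\mathbb E_*[1/Z].$$

Since $R_d-\ell\ge-2\Omega$, the event $\mathcal G_j=\{R^j_d\le\ell^j+\sqrt r\}$ satisfies

$$\mathbb E_*[1/Z^j;\ \mathcal G_j]\ge\frac{\sqrt r}C\,\mathbb E_*[1/Z^j].\tag{A9}$$

*Step 2: descent from these states.* We claim that there is a polynomial $n$ such that, for all $j$ and all $\mathbf q\in\mathcal G_j$,

$$\frac1{Z^j(\mathbf q)}\le e^{h^{20}\Lambda}\sum_{t\le n}\mathbb E_{\mathbf q}\Big[e^{-\kappa\Lambda/8}\langle1/Z_t\rangle+e^{-\Lambda\Pi^*}\mathbf 1\{\mathbf q_t\in\mathcal L_0\}\Big].\tag{A10}$$

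Let $\ell^\circ$ be trader $j$'s initial level. Then $1/Z^j\le e^{-\Lambda\ell^\circ}$, and $\ell^\circ\ge\Pi^*-\sqrt r$ by (P2). If at least $hN$ traders have level below $\Pi^*-\kappa/4$, the term $t=0$ already proves (A10). Assume that fewer do.

For each trader, let $\hat b$ be its highest arm with initial gap at most $W$. Higher arms are chosen with probability at most $Me^{-W}$. By (P2) and (P3),

$$u(d,\hat{\mathbf b}^{-j})\le R^j_d+LMe^{-W}\le\ell^\circ+2\sqrt r.\tag{A11}$$

Use the calm law for $n_1=\lceil C_1W/r\rceil$ dates and the true law afterward. The likelihood ratio of this modified law is at most $e^{Cn_1}\le e^{Ch^{99}\Lambda}$.

Consider a trader whose initial level is at least $\Pi^*-\kappa/4$. We show that $b_{n_1}\ge\hat b$ outside an event of negligible probability. Suppose instead that its leader stays below $\hat b$. Apply (A5) with $a=\hat b$ on each interval with a constant leader. This gives

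$$\bar q(t)\ge q_{\hat b}(t)\ge\bar q(0)-W-C\qquad(t\le n_1).$$

The level therefore stays above $\Pi^*-\kappa/3$. By (P5), the leader's value has drift at most $-r\sigma_b\kappa/2$, and $\sigma_b\ge1/C$. Lemma 8, applied to minus the increments of the leader's value, gives $\bar q(n_1)\le\bar q(0)-rn_1/C+C$. This is a contradiction when $C_1$ is large.

Take the date $t$ supplied by (A7). By Markov's inequality, with modified probability at least $1/2$, at most $2hN$ traders have $b_t<\hat b$ and

$$\big\langle\,|\ell_t-u(b_t,\mathbf b_t^{-i})|+s_t\,\big\rangle\le h^{20}r.\tag{A12}$$

On this event, (A11), (P2), and (P3) give $u(d,\mathbf b_t^{-j})\le\ell^\circ+Ch$. Thus every trader $i$ with $b^i_t<d$ satisfies

$$u(b^i_t,\mathbf b_t^{-i})\le u(d,\mathbf b_t^{-i})-\kappa\le u(d,\mathbf b_t^{-j})+L/N-\kappa\le\ell^\circ-\kappa/2.$$

Let $f$ be the fraction of traders with $b_t<d$. There are two cases.

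- If $f\ge8h^{20}r/\kappa$, then (A12) implies that a fraction of at least $4h^{20}r/\kappa$ have level at most $\ell^\circ-\kappa/4$. Hence $\langle1/Z_t\rangle\ge(h^{20}r/C)\,e^{-\Lambda(\ell^\circ-\kappa/4)}$.
- If $f<8h^{20}r/\kappa$, then (A12) and (P3) imply $\mathbf q_t\in\mathcal L_0$.

In either case the bracket in (A10) is at least $e^{-\Lambda(\ell^\circ+\sqrt r)}$. Returning to the true law costs a factor of at most $e^{Ch^{99}\Lambda}$. Since $\sqrt r\le h^{50}$, this proves (A10).

Integrate (A10) over $\mathcal G_j$, use (A9) and stationarity, and average over $j$:

$$\frac{\sqrt r}C\,\Theta\le e^{h^{20}\Lambda}(n+1)\Big[e^{-\kappa\Lambda/8}\,\Theta+e^{-\Lambda\Pi^*}\,\mathbb P_*(\mathcal L_0)\Big].$$

The first term on the right is less than half of the left side. Since $\Lambda\ge h^{-100}$, polynomial factors can be absorbed, and

$$\mathbb P_*(\mathcal L_0)\ge\Theta\,e^{\Lambda(\Pi^*-h^{10})}.\tag{A13}$$

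*Step 3: the cartel arm is rarely far out of date.* Fix a trader. Set $\lambda=\Delta_0/(r\Omega^2)$, which tends to infinity, and define

$$\Psi_a=e^{-(\lambda-1)q_a}/Z,\qquad G_a=\mathbb E_t\big[e^{-\lambda r(\pi-\ell+\vartheta g_a)}\mid A^j=a\big].$$

Stationarity of $e^{-\lambda q_a}$ gives $\mathbb E_*[\Psi_a(G_a-1)]=0$. Hoeffding's lemma gives

$$G_a\le\exp\{-\lambda r(R_a-\ell+\vartheta g_a-\Delta_0/2)\}.$$

Thus $G_a\le2$ everywhere, and $G_a\le1-\Delta_0^2/C$ when $R_a-\ell+\vartheta g_a\ge\Delta_0$. It follows that

$$\mathbb E_*\Psi_a\le C\Delta_0^{-2}\,\mathbb E_*[\Psi_a;\ R_a-\ell+\vartheta g_a<\Delta_0].$$

For $a=d$, the event on the right implies $q_d>\Lambda(\Pi^*-\Delta_0)$, by (A3) and $R_d\ge\Pi^*$. For $a=c$, it implies $g_c<3\Omega/\vartheta$, and hence $q_c>q_d-\Lambda\Delta_0$ by (A4). Combining the two cases,

$$\mathbb E_*\Psi_c\le C\Delta_0^{-4}\,e^{-(\lambda-1)\Lambda(\Pi^*-2\Delta_0)}\,\mathbb E_*[1/Z].$$

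Since $(\lambda-1)\Delta_0\ge h^2/C$, Markov's inequality gives

$$\mathbb E_*[1/Z;\ q_c<\Lambda(\Pi^*-3\Delta_0)]\le C\Delta_0^{-4}\,e^{-h^2\Lambda/C}\,\mathbb E_*[1/Z].\tag{A14}$$

In $\mathcal L_0$, the fraction of traders with $\ell>\Pi^*+\Delta_0$ is at most $\epsilon_1/\Delta_0\le h^2/2$. So in $\mathcal L_0\setminus\mathcal L$, a fraction of at least $h^2/2$ have both $\ell\le\Pi^*+\Delta_0$ and $q_c<\Lambda(\Pi^*-3\Delta_0)$. Each of them has $1/Z\ge e^{-\Lambda(\Pi^*+\Delta_0)}/M$. By (A14),

$$\mathbb P_*(\mathcal L_0\setminus\mathcal L)\le Ch^{-2}\Delta_0^{-4}\,\Theta\,e^{\Lambda(\Pi^*+\Delta_0-h^2/C)}.$$

This is less than half of the right side of (A13). □

### A.7 Cartel formation

*Proof of Proposition 4.* Start in $\mathcal L$ and define leaders afresh. By (4), at most $2\epsilon_1N$ traders have $b_0<d$. We use two modified laws in succession.

*Step 1: a mild shortfall.* Let $\nu_0$ be the distribution that the calm law uses when everyone chooses $d$. At each date, draw the common shock from $\nu_0$ with probability $\upsilon=4\Delta_0/\kappa$ and from the true distribution otherwise. Each date has relative entropy at most $C\upsilon^2$ with respect to the true law.

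Let $\tilde u$ be the resulting payoffs, and let $\tilde\Pi$ be their value when everyone chooses $d$. For small $\upsilon$ this law is ordered. By (P2), (P3), and (P5),

$$\tilde u(d,\cdot)\ge\tilde\Pi,\qquad\Pi^*-C\Delta_0\le\tilde\Pi\le\Pi^*-4\Delta_0.$$

Fix a polynomial horizon and a trader with $b_0=d$. Outside an event of negligible probability, Lemma 9 applies and, for all $t_0\le t$,

$$q_d(t)/\Lambda\ge\min\{q_d(t_0)/\Lambda,\ \tilde\Pi\}-\epsilon_1.\tag{A15}$$

To see this, note that when $q_d/\Lambda\le\tilde\Pi-\epsilon_1/3$, equation (A3) gives $q_d$ a drift of at least $r\sigma_d\epsilon_1/3$. A violation of (A15) requires a fall of $\Lambda\epsilon_1/3$ along a run of such dates. Lemma 8 bounds its probability by a polynomial multiple of $\exp(-\epsilon_1^2\Lambda/(Cr))\le\exp(-h^{-80}/C)$.

An arm is updated only when its gap is at most $W$. Hence every arm satisfies

$$q_a(t_1)\ge\min\Big\{q_a(t_0),\ \min_{t_0\le t\le t_1}\bar q(t)-W-1\Big\}.\tag{A16}$$

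Property (P3) gives $|\tilde u(d,\mathbf b_t^{-j})-\tilde\Pi|\le2L\epsilon_1$. Combining (A5), (A15), and (A16), and using $W\le\Lambda\epsilon_1$, we obtain

$$\sum_{t_0\le t<t_1}s_t\le C\tau(|\delta_{t_0}|+\epsilon_1).$$

Traders with $b_0<d$ satisfy the cruder bound $C\tau$, and their fraction is at most $2\epsilon_1$.

Write $\mathcal E_t=\mathbb E\langle|\delta_t|\rangle$. Inequality (A6) now reads

$$\sum_{t_0\le t<t_1}\mathcal E_t\le C\tau\,\mathcal E_{t_0}+C(\tau+t_1-t_0)\,\epsilon_1.$$

Take $t_1-t_0$ to be a large constant multiple of $\tau$. Then some date in this window has $\mathcal E_t\le\mathcal E_{t_0}/2+C\epsilon_1$. Iterating gives a deterministic date $t_*\le C\tau\log(1/\vartheta)$ with $\mathcal E_{t_*}\le C\epsilon_1$.

Call a trader *ready* if $b_0=d$, $q_c(0)\ge\Lambda(\Pi^*-3\Delta_0)$, none of its negligible events has occurred, and $|\delta_{t_*}|\le h^5r$. The expected fraction of traders who are not ready is at most $2h^2$.

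A ready trader has $q_d(0)\ge q_c(0)-\epsilon_0\ge\Lambda\tilde\Pi$. By (A15) and (A16),

$$q_c(t_*)\ge\Lambda(\tilde\Pi-\epsilon_1)-W-1.$$

Also $\bar q(t_*)\le\Lambda(\tilde\Pi+2h^5r)+1$. At date $t_*$ it therefore satisfies

$$g_c\le B:=h^4r\Lambda,\qquad|\ell-\Pi^*|\le C\Delta_0.$$

Note that $B\ge W$.

*Step 2: a short run favoring restraint.* Reset the date to zero, and use the cartel-favoring law for $n_2=\lceil C_2B/r\rceil$ dates. Consider a ready trader. Outside an event of negligible probability it chooses no arm with gap above $W$. Each of its values then moves by at most $CB$, so its level stays within $h$ of $\Pi^*$.

Put $\sigma'_a=\sigma_a\mathbf 1\{g_a\le W\}$. By (P5) and Lemma 8, outside another negligible event, for all $t\le n_2$ and $a\ne c$,

$$q_c(t)\ge q_c(0)-1+\frac{\kappa r}4\sum_{t'<t}\sigma'_c,\qquad q_a(t)\le q_a(0)+1-\frac{\kappa r}4\sum_{t'<t}\sigma'_a.$$

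Once $(\kappa r/4)\sum\sigma'_a$ exceeds $B+W+2$, arm $a$ has gap above $W$ for the rest of the run. Hence $\sum\sigma'_a\le CB/r$ for each $a\ne c$.

At every date $\sum_a\sigma'_a\ge1/2$, so $\sum\sigma'_c\ge n_2/2-CB/r$. For large $C_2$, it follows that $q_c(n_2)\ge q_a(n_2)+W$ for all $a\ne c$.

The expected fraction of traders who fail the two conditions defining $\mathcal K$ is thus at most $3h^2$. By Markov's inequality, the final state lies in $\mathcal K$ with modified probability at least $1/2$.

*Step 3: return to the true law.* The relative entropy of the whole modified path law is

$$\mathcal H\le C\upsilon^2t_*+Cn_2\le Ch^2\Lambda\log(1/\vartheta).$$

An event with modified probability at least $1/2$ and true probability $P$ satisfies $\mathcal H\ge\frac12\log(1/P)-\log2$. Therefore $P\ge\frac14e^{-2\mathcal H}\ge e^{-h\Lambda}$. □

### A.8 Cartel persistence

*Proof of Proposition 5.* Start in $\mathcal K$, and call the traders who meet its two conditions *members*. Put

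$$\Pi'=\Pi^c-3Lh,\qquad t_1=\lceil\tau\log(2\Omega/h)\rceil,\qquad n=\big\lfloor e^{\Lambda(\Pi'-\Pi^*-4h)}\big\rfloor.$$

A member *fails* at the first date $t$ at which one of the following holds:

- it chose an arm other than $c$ before $t$;
- $t\le t_1$ and $q_c(t)<q_c(0)-1$;
- $t>t_1$ and $q_c(t)<\Lambda(\Pi'-2h)$.

Let $\mathcal T$ be the first date by which more than $hN$ members have failed.

Before it fails, a member's other values are unchanged, and $c$ is its top arm. Its probability of choosing another arm is at most $Me^{1-W}$ through date $t_1$, and at most $Me^{-\Lambda(\Pi'-\Pi^*-3h)}$ afterward. Summed over dates up to $n$, these probabilities are negligible. Each is also below $h$. By (P3), every member therefore has $R_c\ge\Pi'$ before $\mathcal T$.

Fix a member. Let $\zeta_t=(\pi-R_c)\mathbf 1\{A_t=c\}$ before the earlier of its failure and $\mathcal T$, and let $\zeta_t=0$ afterward. Define

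$$\Xi_t=\frac1\tau\sum_{t'<t}(1-1/\tau)^{t-1-t'}\zeta_{t'}.$$

Up to and including that earlier date, as long as the member has chosen only $c$, equation (A3) gives

$$q_c(t)/\Lambda\ge\Pi'+(1-1/\tau)^t(\ell_0-\Pi')+\Xi_t.$$

Azuma's inequality gives

$$\mathbb P(\Xi_t\le-y)\le\exp\Big\{-\frac{y^2\tau^2}{C\min(t,\tau)}\Big\}.$$

By (P4), $\Pi'-\ell_0\ge\kappa/2$. Failure of the second kind at date $t$ thus requires

$$\Xi_t\le-\frac{\min(t/\tau,1)}C-\frac1\Lambda,$$

which has probability at most $e^{-\tau/(C\Lambda)}=e^{-1/(Cr)}$. Failure of the third kind requires $\Xi_t\le-h$, which has probability at most $e^{-h^2\Lambda/(Cr)}$. Sum the first bound over $t\le t_1$ and the second over $t\le n$. Both sums are negligible, because $h^2/r\to\infty$.

So the expected fraction of traders who are members and fail by date $\min(\mathcal T,n)$ is negligible. Markov's inequality gives $\mathbb P(\mathcal T\le n)\le1/2$, which proves the first claim.

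On $\{\mathcal T>n\}$, at least $(1-2h)N$ traders have level above $\Pi^*+h$ at every date in $(t_1,n]$. The state is then outside $\mathcal K$. Under stationarity, consider the events

$$\{\mathbf q_t\in\mathcal K\ \text{ and }\ \mathbf q_{t'}\notin\mathcal K\text{ for all }t'\in(t+t_1,\,t+n]\},$$

where $t\le n$ is a multiple of $t_1+1$. They are disjoint, and each has probability at least $\mathbb P_*(\mathcal K)/2$. Hence $\mathbb P_*(\mathcal K)\le2(t_1+1)/n$, which proves the second claim. □

### A.9 Connection to the main-text results

*Proof of Theorem 6.* Suppose learning is supercritical. Sum Proposition 4 over the polynomially many possible dates and use stationarity. This gives $\mathbb P_*(\mathcal L)\le e^{2h\Lambda}\,\mathbb P_*(\mathcal K)$. Propositions 3 and 5 then yield

$$\Theta\le e^{-\Lambda(\Pi^c-Ch)}.$$

Since $1/Z\ge e^{-\Lambda\ell}/M$,

$$\mathbb E_*\big\langle\mathbf 1\{\ell\le\Pi^c-\sqrt h\}\big\rangle\le Me^{-\Lambda(\sqrt h-Ch)},$$

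which is negligible.

Start the chain from $\mathbb P_*$ and take the date $t$ in (A7), with $n_1=0$. With probability at least $1-h$, all but $hN$ traders then satisfy

$$u(b_t,\mathbf b_t^{-j})\ge\Pi^c-2\sqrt h.$$

Among these traders, let $a$ be the lowest leader, and let $fN$ be the number whose leader is above $a$. By (P2) and (P3), a trader in this group with leader $a$ earns at most $Lh$ more than it would if everyone chose $a$. Property (P4) forces $a=c$. The strict part of (P2) then gives

$$\Pi^c-2\sqrt h\le\Pi^c+Lh-\kappa f,$$

so $f\le C\sqrt h$. Using the bound on $s_t$ in (A7), we conclude that

$$\mathbb E_*\langle\sigma_c\rangle\ge1-C\sqrt h$$

for every invariant distribution. In the subcritical regime, Proposition 2 gives the corresponding bound for $d$.

It remains to pass to time averages. The chain has a compact state space, and its transition operator $P$ maps continuous functions to continuous functions. Apply the martingale strong law to $\varphi(\mathbf q_{t+1})-P\varphi(\mathbf q_t)$ for a countable dense family of continuous functions $\varphi$. It follows that, almost surely, every weak limit point of the empirical distributions of the state is invariant (cf. Breiman, 1960).

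The same strong law shows that $F_T(a)-T^{-1}\sum_{t<T}\langle\sigma_a(t)\rangle\to0$. This proves the frequency bounds. By (P3), average expected profit at any date differs from the profit at the all-$a$ profile by at most $C$ times the fraction of traders not choosing $a$. One more application of the strong law proves the profit bounds. □

*Proof of Corollary 7.* By the calculation leading to (A1), the outside investor's expected profit given the arms is

$$R(1,m)-\tfrac\gamma2\beta_\eta^2(\sigma_O^2-\sigma_A^2),$$

up to errors that vanish as $N$ and the shock bounds grow. By Theorem 6, the time average of $|m-y_c|$ is asymptotically at most $C\sqrt h$. Integrating (A2) from $y_c$ to one gives

$$R(1,y_c)-R(y_c,y_c)\ge\tfrac\gamma2(1-y_c)^2\big(\theta(y_c)^2\Sigma_{XX}+\beta_\eta^2\sigma_A^2\big).$$

Under the stated bound on $\sigma_O^2$, the outside investor's advantage is at least $\tfrac\gamma2(1-y_c)^2\theta(y_c)^2\Sigma_{XX}>0$, less errors that vanish in the stated order of limits. □
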